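# DATA MIGRATION BY TRUNCATED QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data migration problem the edges of a graph are unit-length transfers, adjacent transfers cannot run simultaneously, and the objective is the weighted sum of the completion times of the vertices. Mestre's adaptive local-ratio algorithm approximates the problem within $1+\phi\approx 2.618$. The best ratio known before this work is $2.617$, due to Rohwedder and Schnaars. We give deterministic polynomial-time algorithms with ratio $1+\sqrt2\approx 2.414$ for arbitrary multigraphs and $96/49<1.96$ for simple graphs. Both round a time-indexed linear program and exploit the fact that even the earliest part of a vertex's fractional completion costs at least its degree.

**Key words.** data migration, edge coloring, randomized rounding, approximation algorithms, scheduling problems

**AMS subject classifications.** 68W25, 90B35, 90C05, 05C15

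## 1. Introduction.

Rounding by quantiles, also known as $\alpha$-points, is a standard way to turn a fractional schedule into an integral one [12]. A linear program (LP) describes how much of each job is complete at each time. Given a threshold $\theta\in(0,1]$, every job is labeled with the time at which it reaches $\theta$, and the jobs are scheduled in order of their labels. The threshold may be shared by all jobs or drawn separately for each [5].

A low threshold yields small labels but crowds many jobs into the early time slots. When a job needs several resources and must wait for the slowest, the usual remedy is to slow the fractional schedule down by a factor $1/\theta$ [17, 13, 7]. Drawing $\theta$ with density $2\theta$ then gives deadlines that cost twice the LP value. Any conflicts among the parts of a single job still have to be resolved, at an additional cost.

We show that for *data migration* this additional cost can be recovered by discarding the low thresholds. Resolving the conflicts of a vertex delays it by at most its degree, and in a suitable LP every quantile of the vertex is at least its degree. The discarded quantiles therefore leave part of the LP value unspent, and this part pays for the delay.

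**1.1. Our results.** A storage system moves from one data layout to another by transferring items between disks. The disks are the vertices of a *transfer graph* and the transfers are its edges. Each transfer occupies both of its disks for one time slot, and a disk finishes with its last transfer. The goal is to minimize the weighted sum of the finishing times. The problem is NP-hard even for simple graphs, since a cubic graph with $n$ vertices of unit weight has a schedule of cost $3n$ exactly when it is 3-edge-colorable [6].

Mestre [10] gave a $(1+\phi)$-approximation, where $\phi$ is the golden ratio. Rohwedder and Schnaars [16] recently lowered the ratio to $2.617$. We know of no better earlier bound, even for simple graphs.

First, we prove that a single threshold gives a $(1+\sqrt2)$-approximation for arbitrary multigraphs (Theorem 3.3).

Second, for simple graphs we draw the thresholds independently and obtain a 2-approximation (Theorem 4.1). The difficulty is that a vertex waits for the most congested of its neighbors, and it may have many. Two observations overcome this. Discarding the low thresholds gives the excess congestion at a neighbor an exponential tail that does not depend on the time scale. Moreover, if a vertex serves its most congested neighbors first, then its delay is bounded by an *average* of exponentials, so no union bound is needed.

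Finally, we balance this algorithm against one based on Vizing's theorem and obtain a $96/49$-approximation for simple graphs (Theorem 5.1).

All three algorithms are deterministic and allow arbitrary nonnegative weights. Their ratios are measured against the same LP, so they also bound its integrality gap.

**1.2. Related work on data migration.** Kim [8] obtained a 3-approximation by running a greedy algorithm in an order read from an LP. Gandhi and Mestre [4] reached the same ratio with a primal-dual algorithm. Mestre [10] improved their labeling stage by optimizing the weight function used in each local-ratio step, proved that $1+\phi$ is the exact ratio of that algorithm, and gave an LP rounding version with the same guarantee. Our scheduling stage is the greedy procedure of these papers with a different order on the edges of a vertex. For transfers of arbitrary length, which we do not consider, a 4.96-approximation is known [3].

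Data migration is closely related to coflow scheduling. Slowing down a fractional schedule goes back to Schulz and Skutella [17]. The factor-2 deadlines mentioned above were used by Queyranne and Sviridenko [13] and by Im et al. [7], and Fukunaga [2] combined a time-indexed LP with greedy scheduling. Lemma 3.2 is a truncated version of this deadline argument.

The scheme of section 5 is due to Rohwedder and Schnaars [15, 16]. They assign edges to blocks of time by iterated rounding, color each block separately, and cancel the additive loss against the additive gain of a greedy algorithm. For multigraphs their block algorithm has cost at most $(2+\epsilon)$ times the optimum plus $O(1/\epsilon)$ times the total weight. The rounding lemma we use, with additive error one, is a special case of a theorem of Király, Lau, and Singh [9]. Cherniavskii et al. [1] proved a bipartite version and applied it to coflows.

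## 2. Algorithmic framework.

An instance is a loopless multigraph $G=(V,E)$, with parallel edges listed individually, and rational weights $w_v\ge 0$. We may assume that no vertex is isolated and that some weight is positive. Let $E(v)$ be the set of edges at $v$, let $N(v)$ be its set of neighbors, and let $d_v=|E(v)|$. We write $[k]=\{1,\dots,k\}$.

A schedule $S$ assigns a positive integer slot $S(e)$ to each edge so that adjacent edges receive different slots. Vertex $v$ finishes at time $S_v=\max_{e\in E(v)}S(e)$. The cost of $S$ is $w(S)=\sum_v w_vS_v$, and OPT denotes the minimum cost.

Deleting an empty slot does not increase the cost, so some optimal schedule uses only slots in $[T]$, where $T=|E|$. In the following relaxation, $x_{e,t}$ indicates that edge $e$ uses slot $t$, and $y_{v,t}$ indicates that vertex $v$ finishes at time $t$:

$$\text{(LP)}\qquad \min\ \sum_{v\in V}w_v\sum_{t\in[T]}t\,y_{v,t}$$

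subject to $x,y\ge0$ and

$$\sum_{t\in[T]}x_{e,t}=1,\quad \sum_{t\in[T]}y_{v,t}=1\qquad\forall\, e\in E,\ v\in V,\tag{2.1}$$

$$\sum_{e\in E(v)}x_{e,t}\le1\qquad\forall\, v\in V,\ t\in[T],\tag{2.2}$$

$$\sum_{s\le t}y_{v,s}\le\sum_{s\le t}x_{e,s}\qquad\forall\, v\in V,\ e\in E(v),\ t\in[T],\tag{2.3}$$

$$y_{v,t}=0\qquad\forall\, v\in V,\ t<d_v.\tag{2.4}$$

Constraint (2.3) says that a vertex cannot finish before any of its edges. Constraint (2.4) is valid because the edges at $v$ need $d_v$ different slots. It plays the role of the coefficients $\max\{d_v,t\}$ in the relaxation of [10, section 5].

The program has polynomial size. Fix an optimal solution $(x,y)$ for the rest of the paper, and put

$$F_v(t)=\sum_{s\le t}y_{v,s},\qquad C_v=\sum_{t\in[T]} t\,y_{v,t}.$$

Our bounds are stated in terms of

$$C=\sum_v w_vC_v,\qquad D=\sum_v w_vd_v,\qquad W=\sum_v w_v.$$

By (2.4) we have $d_v\le C_v$, and hence $0<W\le D\le C\le\mathrm{OPT}$.

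DEFINITION 2.1. *For $\theta\in(0,1]$, the $\theta$-quantile of $v$ is $q_v(\theta)=\min\{t\in[T]\mid F_v(t)\ge\theta\}$.*

Thus $q_v(\theta)\le t$ if and only if $\theta\le F_v(t)$.

LEMMA 2.2. *The following statements hold.*

(i) *$q_v(\theta)\ge d_v$ for all $v\in V$ and $\theta\in(0,1]$.*

(ii) *$\int_a^1q_v(\theta)\,d\theta\le C_v-a\,d_v$ for all $v\in V$ and $a\in[0,1]$.*

(iii) *$\sum_{(u,v)\in E(u)}F_v(t)\le t$ for all $u\in V$ and $t\in[T]$, where parallel edges are counted separately.*

*Proof.* Part (i) follows from (2.4). The function $q_v$ takes the value $t$ on an interval of length $y_{v,t}$, so its integral over $(0,1]$ is $C_v$. By (i), its integral over $(0,a]$ is at least $a\,d_v$, which proves (ii). The sum in (iii) is at most $\sum_{s\le t}\sum_{e\in E(u)}x_{e,s}$ by (2.3), and this is at most $t$ by (2.2). ∎

We next describe the scheduling stage. Its input is a *labeling*, that is, an integer $\ell_v\ge d_v$ for each vertex. Number the vertices arbitrarily, and write $v'\prec v$ if the pair $(\ell_{v'},v')$ is lexicographically smaller than $(\ell_v,v)$. Let

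$$H_v(t)=\{u\in N(v)\mid d_u>t\}.$$

A neighbor $u$ is *heavy for $v$* if $u\in H_v(\ell_v)$. In that case the *load* $L_{u,v}$ is the number of edges $(u,v')$ with $v'\prec v$. To *insert* an edge means to give it the earliest slot that is free at both of its endpoints.

**Algorithm 1.** GREEDY$(\ell)$.

```
1. S ← empty schedule
2. for v ∈ V in the order ≺ do                       // the turn of v
3.     insert the unscheduled edges from v to neighbors not heavy for v
4.     for u heavy for v, in nonincreasing order of L(u,v) do
5.         insert the edges between u and v
6. return S
```

Each edge scheduled earlier blocks only one slot. Hence, if $m_u$ edges at $u$ and $m_v$ edges at $v$ are already scheduled when $e=(u,v)$ is inserted, then

$$S(e)\le m_u+m_v+1.\tag{2.5}$$

LEMMA 2.3. *Let $S$ be the output of* GREEDY$(\ell)$*, and let $e=(u,v)$ be an edge.*

(i) *If $u$ is not heavy for $v$, then $S(e)\le d_v+\ell_v-1$.*

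(ii) *If $u$ is heavy for $v$, then $v\prec u$ and $e$ is inserted in the turn of $v$. Exactly $L_{u,v}$ edges at $u$ are scheduled when this turn begins.*

*Proof.* Whenever $e$ is inserted, (2.5) gives $S(e)\le d_u+d_v-1$. This proves (i). If $u$ is heavy for $v$, then $\ell_u\ge d_u>\ell_v$, so the turn of $u$ comes after that of $v$. Before the turn of $u$, each edge at $u$ is inserted precisely in the turn of its other endpoint. This proves (ii). ∎

It remains to choose labels that are small and that keep the loads of heavy neighbors under control.

## 3. A common threshold.

In this section $G$ is an arbitrary multigraph and all vertices use the same threshold. We choose the threshold by minimizing the following quantity.

DEFINITION 3.1. *Let $\Lambda(\theta)=\frac1\theta\sum_v w_v\,q_v(\theta)$ and $\Lambda=\inf_{\theta\in(0,1]}\Lambda(\theta)$.*

LEMMA 3.2. *A threshold $\theta^*\ge1/T$ with $\Lambda(\theta^*)=\Lambda$ can be found in polynomial time. For every $a\in[0,1)$,*

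$$\Lambda\le\frac{2\,(C-aD)}{1-a^2}.\tag{3.1}$$

*Proof.* Given $\theta$, raise it to the smallest number of the form $F_v(t)$ that is at least $\theta$. Such a number exists because $F_v(T)=1$. No quantile changes, so $\Lambda(\theta)$ does not increase. The infimum is therefore attained at one of the at most $|V|T$ positive values $F_v(t)$, and we can try them all. The minimizer satisfies $W/\theta^*\le\Lambda\le\Lambda(1)\le TW$, so $\theta^*\ge1/T$.

For every $\theta$ we have $\theta\Lambda\le\sum_vw_vq_v(\theta)$. Integrating over $(a,1]$ and applying Lemma 2.2(ii) gives $\frac{1-a^2}{2}\Lambda\le C-aD$. ∎

The case $a=0$ is the familiar bound $\Lambda\le 2C$. A positive $a$ raises the coefficient of $C$ but produces a negative multiple of $D$, which can cancel the degree term of the greedy schedule.

THEOREM 3.3. *For every multigraph,* GREEDY *with labels $\ell_v=q_v(\theta^*)$ returns a schedule of cost at most $(1+\sqrt2)\,C-W$. In particular, data migration with unit-length transfers has a deterministic polynomial-time $(1+\sqrt2)$-approximation.*

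*Proof.* The labels are valid by Lemma 2.2(i). We claim that every edge $e=(u,v)$ satisfies

$$S(e)\le d_v-1+\ell_v/\theta^*.\tag{3.2}$$

If $u$ is not heavy for $v$, this follows from Lemma 2.3(i) and $\theta^*\le1$.

Suppose that $u$ is heavy for $v$, and consider the moment at which $e$ is inserted. By Lemma 2.3(ii), the edge $e$ and each of the $m_u$ edges already scheduled at $u$ join $u$ to a vertex $v'$ with $\ell_{v'}\le\ell_v$. Every such vertex has $F_{v'}(\ell_v)\ge\theta^*$. Lemma 2.2(iii) with $t=\ell_v$ now gives $(m_u+1)\,\theta^*\le\ell_v$. Since $m_v\le d_v-1$, inequality (2.5) yields (3.2).

The claim applies to all edges at $v$, so its right-hand side bounds $S_v$. Summing with weights gives

$$w(S)\le\Lambda+D-W.$$

Take $a=\sqrt2-1$ in (3.1). Then $1-a^2=2a$, and therefore $\Lambda\le C/a-D=(1+\sqrt2)\,C-D$. ∎

## 4. Independent thresholds.

A common threshold can overload a vertex by the factor $1/\theta$, because all of its neighbors may reach the threshold together. When $G$ is simple, each neighbor contributes a single edge, and independent thresholds avoid this loss. Throughout this section $G$ is simple.

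**Algorithm 2.** INDEPENDENT.

```
1. for v ∈ V do
2.     draw θ_v uniformly from [2/5, 1], independently of the other vertices
3.     ℓ_v ← q_v(θ_v)
4. return GREEDY(ℓ)
```

THEOREM 4.1. *If $G$ is simple, then the schedule returned by* INDEPENDENT *satisfies*

$$\mathbb E[S_v]\le\tfrac53\,C_v+\tfrac13\,d_v-\tfrac12\qquad\forall\,v\in V.$$

*Moreover, a schedule of cost at most $\frac53C+\frac13D-\frac12W\le2\,\mathrm{OPT}$ can be found in deterministic polynomial time.*

The proof rests on two lemmas about the quantity

$$Z_v=\frac1{|H_v(\ell_v)|}\sum_{u\in H_v(\ell_v)}3^{\,L_{u,v}-\ell_v},$$

which we take to be zero if $v$ has no heavy neighbors. The first lemma shows that this average controls the delay of every edge at $v$.

LEMMA 4.2. *For every labeling of a simple graph, the output of* GREEDY *satisfies $S_v\le d_v+\ell_v-1+Z_v$ for all $v$.*

*Proof.* Since $Z_v\ge0$, Lemma 2.3(i) covers the edges to neighbors that are not heavy for $v$. Let $u_1,\dots,u_k$ be the heavy neighbors in the order in which $v$ serves them, and write $L_i=L_{u_i,v}$. Then $L_1\ge\dots\ge L_k$.

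Consider the insertion of $(u_i,v)$. It is the only edge at $u_i$ inserted in the turn of $v$, so exactly $L_i$ edges at $u_i$ are already scheduled, by Lemma 2.3(ii). The edges from $v$ to $u_i,\dots,u_k$ are not yet scheduled, so at most $d_v-(k-i+1)$ edges at $v$ are. By (2.5),

$$S(u_i,v)\le d_v+L_i-(k-i).\tag{4.1}$$

We have $i(k-i+1)-k=(i-1)(k-i)\ge0$, and hence $k/i\le k-i+1\le3^{k-i}$. Keeping only the first $i$ terms of $Z_v$, we obtain

$$Z_v\ \ge\ \frac ik\,3^{L_i-\ell_v}\ \ge\ 3^{L_i-\ell_v-(k-i)}\ \ge\ 1+L_i-\ell_v-(k-i).$$

The last step uses $3^m\ge1+m$, which holds for every integer $m$. Thus $L_i-(k-i)\le\ell_v-1+Z_v$, and (4.1) completes the proof. ∎

The second lemma uses the truncation of the thresholds. Truncation multiplies the LP probability that a vertex is late by $5/3$, up to a cap of one. As in randomized rounding for covering problems, this bias absorbs the fluctuations of the load.

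LEMMA 4.3. *If $G$ is simple, the labels drawn by* INDEPENDENT *satisfy $\mathbb E[Z_v]\le\frac12$ for all $v$.*

*Proof.* Fix a vertex $v'$ and a time $t$, and let $f=F_{v'}(t)$. Then

$$\Pr[\ell_{v'}\le t]=\Pr[\theta_{v'}\le f]=\max\left\{0,\ 1-\tfrac53(1-f)\right\}.$$

Writing $\mathbb I[\cdot]$ for the indicator of an event, we get

$$\mathbb E\left[3^{\mathbb I[\ell_{v'}\le t]}\right]=\max\left\{1,\ 3-\tfrac{10}3(1-f)\right\}\le3^{f}.\tag{4.2}$$

Indeed, $3^f\ge1$. Also, the convex function $3^f$ lies above its tangent $3-3\ln3\,(1-f)$ at $f=1$, and $3\ln3<\frac{10}3$.

Now condition on $\theta_v$. This fixes $t=\ell_v$ and the set $H_v(t)$, and leaves the other labels independent with their original distributions. For $u\in H_v(t)$, the simplicity of $G$ gives

$$L_{u,v}\le\sum_{v'\in N(u)\setminus\{v\}}\mathbb I[\ell_{v'}\le t].$$

By (4.2), Lemma 2.2(iii), and the inequality $F_v(t)\ge\theta_v$,

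$$\mathbb E\left[3^{L_{u,v}}\,\middle|\,\theta_v\right]\ \le\prod_{v'\in N(u)\setminus\{v\}}3^{F_{v'}(t)}\ \le\ 3^{\,t-F_v(t)}\ \le\ 3^{\,t-\theta_v}.$$

Averaging over $u$ shows that $\mathbb E[Z_v\mid\theta_v]\le3^{-\theta_v}$. This also holds when $H_v(t)$ is empty. The mean of a convex function over an interval is at most the mean of its two endpoint values, so

$$\mathbb E[Z_v]\le\tfrac12\left(3^{-2/5}+3^{-1}\right)\le\tfrac12\left(\tfrac23+\tfrac13\right)=\tfrac12.$$

Here $3^{-2/5}\le\frac23$ because $3^3\le2^5$. ∎

*Proof of Theorem 4.1.* Lemma 2.2(ii) gives

$$\mathbb E[\ell_v]=\frac53\int_{2/5}^1q_v(\theta)\,d\theta\le\frac53\,C_v-\frac23\,d_v.$$

Together with Lemma 4.3, this yields

$$\mathbb E[d_v+\ell_v-1+Z_v]\le\tfrac53\,C_v+\tfrac13\,d_v-\tfrac12.\tag{4.3}$$

The first assertion follows from Lemma 4.2.

For the second, we apply the method of conditional expectations [14] to

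$$\Phi(\ell)=\sum_vw_v\,(d_v+\ell_v-1+Z_v).$$

Under any distribution of independent labels in $[T]$,

$$\mathbb E[Z_v]=\sum_{t:\,H_v(t)\ne\emptyset}\frac{\Pr[\ell_v=t]}{3^t\,|H_v(t)|}\sum_{u\in H_v(t)}\ \prod_{v'\in N(u)\setminus\{v\}}\Big(1+2\Pr\big[(\ell_{v'},v')<_{\rm lex}(t,v)\big]\Big).$$

Our probabilities are rational numbers of polynomial length, and fixing some labels preserves independence. Thus every conditional expectation of $\Phi$ can be computed exactly in polynomial time.

Fix the labels one at a time, each to a value of positive probability that minimizes the conditional expectation of $\Phi$. By (4.3), the final labeling has $\Phi(\ell)\le\frac53C+\frac13D-\frac12W$. By Lemma 4.2, the cost of GREEDY$(\ell)$ is at most $\Phi(\ell)$. This is at most $2\,\mathrm{OPT}$ because $D\le C\le\mathrm{OPT}$. ∎

## 5. A ratio below 2 for simple graphs.

Lemma 4.2 alone cannot give a constant below 2. On a $d$-regular bipartite graph the optimum is $dW$, while the bound of the lemma is at least $(2d-1)W$ for every labeling.

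However, the guarantee of Theorem 4.1 is close to $2C$ only if $D$ is close to $C$ and $W$ is much smaller than $C$. The first condition makes the bound (3.1) close to $C$ for a suitable $a$. The second makes a constant additive delay cheap. These are the conditions under which scheduling by blocks [15, 16] works well.

THEOREM 5.1. *If $G$ is simple, a schedule of cost at most $\frac{96}{49}\,C$ can be found in deterministic polynomial time. In particular, data migration with unit-length transfers has a $1.96$-approximation on simple graphs.*

We need two lemmas. The first follows from [9] (see also [1]); we include a proof for completeness.

LEMMA 5.2. *Let $c_1,\dots,c_J$ be nonnegative integers. Suppose that rational numbers $p_{e,j}\ge0$ satisfy*

$$\sum_{j\in[J]}p_{e,j}=1\quad\forall\,e\in E,\qquad\sum_{e\in E(v)}p_{e,j}\le c_j\quad\forall\,v\in V,\ j\in[J].\tag{5.1}$$

*Then in polynomial time we can assign each edge $e$ to an index $j$ with $p_{e,j}>0$ so that, for all $v$ and $j$, at most $c_j+1$ edges at $v$ are assigned to $j$.*

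*Proof.* We maintain a set $A$ of admissible pairs $(e,j)$, initially the support of $p$, and a set $Q$ of active pairs $(v,j)$, initially $V\times[J]$. Let $A(v,j)=\{(e,j)\in A\mid e\in E(v)\}$. Consider the polytope of nonnegative vectors supported on $A$ that satisfy the equations of (5.1) and the inequalities indexed by $Q$.

While $Q\neq\emptyset$, compute an extreme point $z$ of this polytope and shrink $A$ to the support of $z$. Then remove from $Q$ a pair with $|A(v,j)|\le c_j+1$. The point $z$ remains feasible after these changes. When $Q$ is empty, assign each edge to any admissible index. Since $A$ only shrinks, this assignment has the required properties.

It remains to show that a removable pair always exists. Suppose not. Then each $(v,j)\in Q$ has $|A(v,j)|\ge c_j+2$, so the sum of $1-z_{e,j}$ over $A(v,j)$ is at least 2. A pair $(e,j)$ belongs to at most two of these sets. Therefore

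$$2|Q|\ \le\sum_{(v,j)\in Q}\ \sum_{(e,j)\in A(v,j)}(1-z_{e,j})\ \le\ 2\sum_{(e,j)\in A}(1-z_{e,j})\ =\ 2\,(|A|-|E|).\tag{5.2}$$

On the other hand, $z$ is an extreme point whose coordinates in $A$ are all positive. Hence the $|E|+|Q|$ constraint rows, restricted to $A$, have rank $|A|$. It follows that $|A|=|E|+|Q|$, that these rows are linearly independent, and that (5.2) holds with equality.

Equality means that every pair in $A$ with $z_{e,j}<1$ occurs in exactly two rows indexed by $Q$. An edge either has a single admissible pair or has $z_{e,j}<1$ on all of its admissible pairs. In both cases the sum of the rows indexed by $Q$ is constant on the coordinates of that edge. This sum is therefore a linear combination of the rows indexed by $E$. Since $Q\ne\emptyset$, this contradicts linear independence. ∎

The second lemma uses Vizing's theorem [18]: a simple graph of maximum degree $\Delta$ has a proper edge coloring with $\Delta+1$ colors. Such a coloring can be found in polynomial time [11].

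LEMMA 5.3. *If $G$ is simple, then for every fixed integer $\tau\ge1$ we can find in polynomial time a schedule of cost at most*

$$\left(1+\frac2\tau\right)\Lambda+\frac{\tau+5}2\,W.$$

*Proof.* Write $\theta=\theta^*$ and $b_v=q_v(\theta)/\theta$. By Lemma 3.2, $\sum_vw_vb_v=\Lambda$ and $0<b_v\le T^2$.

We first slow down the fractional schedule. For $e=(u,v)$, let $t_e=\min\{q_u(\theta),q_v(\theta)\}$. For real $s>0$, define the rate

$$r_e(s)=\begin{cases}x_{e,\lceil\theta s\rceil}&\text{if }s\le t_e/\theta,\\ 0&\text{otherwise.}\end{cases}$$

This function vanishes after time $\min\{b_u,b_v\}$. Constraint (2.3), applied to an endpoint whose quantile is $t_e$, gives

$$\int_0^\infty r_e(s)\,ds=\frac1\theta\sum_{t\le t_e}x_{e,t}\ge1.$$

By (2.2), the rates of the edges at any vertex sum to at most 1 at every time.

Next fix an offset $\sigma\in[\tau]$ and cut the time axis into blocks

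$$I_1=(0,\sigma],\qquad I_j=\big(\sigma+(j-2)\tau,\ \sigma+(j-1)\tau\big]\quad(j\ge2).$$

The first $J=T^2$ blocks cover $(0,T^2]$. Let $c_j$ be the length of $I_j$, and put

$$p_{e,j}=\int_{I_j}r_e(s)\,ds\ \Big/\int_0^\infty r_e(s)\,ds.$$

These numbers satisfy (5.1), so we can assign the edges to blocks by Lemma 5.2. The edges of block $j$ form a simple graph of maximum degree at most $c_j+1$. By Vizing's theorem they fit into $c_j+2$ slots. Concatenating these schedules in the order of the blocks gives a schedule $S^\sigma$.

Fix a vertex $v$. Let $I_j$ be the block that contains $b_v$, and let $R=\sigma+(j-1)\tau$ be its right endpoint. No edge at $v$ is assigned to a later block, and thus

$$S^\sigma_v\le R+2j=R+2+\frac2\tau\,(R-\sigma).$$

The number $R$ is the least integer that is at least $b_v$ and congruent to $\sigma$ modulo $\tau$. If $\sigma$ is uniform in $[\tau]$, then $R$ is uniform in $\{\lceil b_v\rceil,\dots,\lceil b_v\rceil+\tau-1\}$. Hence $\mathbb E[R]\le b_v+\frac{\tau+1}2$. As $\mathbb E[\sigma]=\frac{\tau+1}2$, we also have $\mathbb E[R-\sigma]\le b_v$. Consequently,

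$$\mathbb E[S^\sigma_v]\le\left(1+\frac2\tau\right)b_v+\frac{\tau+5}2.$$

Summing with weights shows that the cheapest of the $\tau$ schedules meets the stated bound. ∎

*Proof of Theorem 5.1.* Let $S'$ be the deterministic schedule of Theorem 4.1, and let $S''$ be the schedule of Lemma 5.3 for $\tau=8$. We return the cheaper of the two.

Inequality (3.1) with $a=\frac34$ reads $\Lambda\le\frac{32}7C-\frac{24}7D$. Therefore

$$w(S')\le\frac53\,C+\frac13\,D-\frac12\,W,$$

$$w(S'')\le\frac54\,\Lambda+\frac{13}2\,W\le\frac{40}7\,C-\frac{30}7\,D+\frac{13}2\,W.$$

Averaging these bounds in the proportion $13:1$ eliminates $W$. Since $D\le C$,

$$\min\{w(S'),w(S'')\}\ \le\ \frac{13\,w(S')+w(S'')}{14}\ \le\ \frac{575\,C+D}{294}\ \le\ \frac{96}{49}\,C.\qquad∎$$

## 6. Concluding remarks.

The ratios 2 and $96/49$ are proved only for simple graphs. With parallel edges, the label of one vertex can add many units of load to a neighbor, and the proof of Lemma 4.3 no longer applies. The form of Vizing's theorem used in Lemma 5.3 also requires a simple graph. For multigraphs our bound is $1+\sqrt2$, and we do not know whether a ratio of 2 is attainable.

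All of our algorithms solve (LP). They therefore do not answer Mestre's question [10] of whether a purely combinatorial algorithm can achieve $1+\phi$ or better.
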